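# Trading samples for time in misspecified contextual optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual linear optimization with an $m$-parameter hypothesis set that need not contain the true cost model. Bennouna et al. gave a nonconvex surrogate that is consistent in this setting, but no bound on the time needed to find a nondegenerate minimizer. We construct a convex surrogate whose approximate minimizers compete with the best model in the set. For every $1\le A\le\sqrt m$, it uses $\exp(\tilde O(A))$ samples and can be minimized in time $\exp(\tilde O(m/A))$. In particular, quasi-polynomially many samples suffice for time $2^{o(m)}$. The result holds at any fixed accuracy, for every bounded data distribution and every fixed semialgebraic compact convex feasible set. It covers linear predictors and ReLU networks of fixed width and depth. The precision of the benchmark enters only through its logarithm.

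## 1 Introduction

### 1.1 Problem overview

A decision maker observes a context $x$, chooses $w$ in a convex set $W\subset\mathbb R^d$, and pays $c^\top w$, where $(x,c)\sim P$. A cost predictor $\hat c$ induces the decisions $W^\star(\hat c(x))=\arg\min_{w\in W}\hat c(x)^\top w$. Its target loss, and the best value over a hypothesis set $\mathcal H$, are

$$\ell_P(\hat c)=\mathbb E\max_{w\in W^\star(\hat c(x))}c^\top w,\qquad \beta^\star=\inf_{\hat c\in\mathcal H}\ell_P(\hat c).$$

The goal is to reach cost $\beta^\star$ however badly $\mathcal H$ is misspecified.

Bennouna, Zhang, Amin and Ozdaglar (2024, 2025) introduced the CILO surrogate for this purpose. Their main theorem assumes that optimal decisions are almost surely unique and that a nontrivial level $\beta\ge\beta^\star$ is given. An almost surely nonzero predictor then minimizes CILO exactly when its target loss is at most $\beta$. Their quantitative version uses a margin condition on a polytope. Their global optimality results concern linear predictors, and do not bound the number of steps needed to reach a nonzero approximate minimizer. Exhaustive search takes time exponential in the number $m$ of parameters.

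### 1.2 Our focus and contributions

Theorem 1 gives a consistent surrogate with three further properties.

- **It is convex, and every approximate minimizer is good.** No uniqueness assumption, level $\beta$, or exclusion of the zero predictor is needed.
- **Time can be traded against samples.** The product of their logarithms is $\tilde O(m)$, along the whole range from quasi-polynomial sample size to time $\exp(\tilde O(\sqrt m))$.
- **It covers curved feasible sets and nonlinear predictors.** Examples are second-order cone and semidefinite constraints, and ReLU networks. Bennouna et al. (2024) leave global optimization guarantees for nonlinear predictors open.

There are three costs. The constants depend on $W$, the predictor architecture and the accuracy, and we do not estimate them. The learned policy lies outside the class induced by $\mathcal H$. The sample size is superpolynomial, whereas CILO needs polynomially many samples. Remarks 1 and 2 show that, under hardness assumptions, leaving $\mathcal H$ and some dependence on $W$ are unavoidable.

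### 1.3 Previous approaches

**Optimizing a surrogate loss.** SPO+ (Elmachtoub and Grigas, 2022) is convex but can be inconsistent under misspecification. The losses of Huang and Gupta (2024) are asymptotically best-in-class but nonconvex.

**Learning without distributional assumptions.** For $W=[-1,1]$, the problem contains agnostic learning of halfspaces.

- The closest result we know is arXiv:2612.42369. It agnostically learns functions of halfspaces on the Boolean cube in time $2^{O(m/\log\log m)}$. It allows arbitrary weights and a growing number of halfspaces, which we do not.
- Alman, Patel and Servedio (2026) learn functions of boundedly many halfspaces in time $2^{\tilde O(\sqrt m)}$ from noiseless labels.
- Kanade and Thaler (2014) trade time against samples for conjunctions, using low-weight polynomials.

**Decomposing the distribution.** Diakonikolas, Iakovidis, Kane and Ma (2026) partition a distribution into approximately Gaussian pieces, assuming it is smooth with respect to a Gaussian. We make no such assumption.

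Several of our tools are borrowed. The noise steps below discretize stochastic localization (Eldan, 2013), and charging information to a covariance potential is in the spirit of Eldan (2020). Random reweightings of cost about $\sqrt m$ appear in Lovett (2016), Rothvoss (2014), Barak, Kothari and Steurer (2017), and Alman et al. Third-moment tensors control a related central limit theorem in Jiang, Lee and Vempala (2020). Random Fourier features are due to Rahimi and Recht (2007).

Section 2 states the main theorem and Section 3 proves it. The technical lemmas are proved in the appendix.

## 2 Our approach

### 2.1 Setting and benchmark

**Assumption 1.** $W$ is compact, convex and semialgebraic, and $c$ is bounded. After translating and rescaling, $0\in W$, $\|w\|\le1$ on $W$, and $\|c\|\le1$.

**Assumption 2.** $\mathcal H=\{x\mapsto g(\Phi(x)\theta):\ \|\theta\|\le1,\ g\in\mathcal G\}$, where $\Phi(x)\in\mathbb R^{r\times m}$ is known and $\|\Phi(x)\|_F\le1$. Here $\mathcal G$ is a family of continuous maps $\mathbb R^r\to\mathbb R^d$ that is jointly semialgebraic in its parameter and argument.

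Linear predictors have $\mathcal G=\{\mathrm{id}\}$, and the bound on $\theta$ is then only a normalization. For a ReLU network, $\Phi(x)\theta$ is the first linear layer and $\mathcal G$ consists of the remaining layers.

**Example 1.** Let $W=\{w:\|(w_1,w_2)\|\le w_3\le1\}$. The decision $w=0$ is optimal exactly when $\hat c_3\ge\|(\hat c_1,\hat c_2)\|$. The policy jumps across a curved surface, so it is not a function of finitely many linear tests. ◁

**Definition 1.** The best-in-class value at precision $\gamma$ is

$$\beta^\star_\gamma=\inf_{\theta,g}\ \mathbb E\max\{c^\top w:\ w\in W^\star(g(\Phi(x)\theta+e)),\ \|e\|\le\gamma\}.$$

For a polytope and a linear predictor, let $\Delta_\theta(x)$ be the predicted cost gap between the optimal vertices and the best other vertex. It is zero if all vertices are optimal. The margin condition of Bennouna et al. is

$$P(0<\Delta_\theta(x)\le\|\theta\|t)\le(K_0t)^{\alpha_0}\quad\text{for all }\theta\text{ and }t>0.\tag{1}$$

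**Lemma 1.** For every $P$, $\beta^\star_\gamma\downarrow\beta^\star$ as $\gamma\downarrow0$. Under (1), $\beta^\star_\gamma\le\beta^\star+2(2K_0\gamma)^{\alpha_0}$.

*Proof.* The map $W^\star\circ g$ has a closed graph, so the first claim follows by dominated convergence for each $(\theta,g)$. For the second, we may take $\|\theta\|=1$. If $\Delta_\theta(x)=0$ or $\Delta_\theta(x)>2\gamma$, a perturbation of norm at most $\gamma$ creates no new optimal vertex. Otherwise it raises the cost by at most 2. □

### 2.2 Introducing the surrogate loss

Let $P_n$ be the empirical distribution of $n$ independent samples. Section 3 constructs features $\psi_j(x)\in[-1,1]$ from the sampled contexts, and a radius $\Gamma$.

**Definition 2.** For vectors $\alpha_j\in\mathbb R^d$ with $\sum_j\|\alpha_j\|\le\Gamma$, let $f_\alpha=\sum_j\alpha_j\psi_j$ and

$$\mathcal L_P(\alpha)=\mathbb E_P\big[c^\top f_\alpha(x)+\operatorname{dist}(f_\alpha(x),W)\big].$$

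The policy $\pi_\alpha(x)$ is the Euclidean projection of $f_\alpha(x)$ onto $W$.

The surrogate is convex in $\alpha$. Since $\|c\|\le1$, we have $\mathbb E\,c^\top\pi_\alpha(x)\le\mathcal L_P(\alpha)$.

We measure time in real arithmetic, with Gaussian sampling and polynomial-time eigendecomposition. Evaluating $\Phi$ and projecting onto $W$ are primitives.

**Theorem 1.** *Fix $W$, $\mathcal G$ and $\varepsilon\in(0,1)$ under Assumptions 1 and 2. There is a constant $C$, depending only on these, and an absolute constant $c_0$ with the following property. For every $m$, $\gamma\in(0,\frac12]$ and $A\in[1,\sqrt m]$, put $\Lambda_0=C\log^{c_0}(2m/\gamma)$. The surrogate can be built from*

$$n\le\exp(A\Lambda_0)\ \text{ samples},$$

*and constructed and minimized to accuracy $\varepsilon$ in*

$$\text{time }\exp(m\Lambda_0/A).$$

*For every $P$, with probability at least $0.9$, all feasible $\alpha$ satisfy*

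$$\mathbb E_P\,c^\top\pi_\alpha(x)\le\beta^\star_\gamma+\varepsilon+\big(\mathcal L_{P_n}(\alpha)-\min\mathcal L_{P_n}\big).$$

Combining this with Lemma 1 gives the following.

**Corollary 1.** *For a fixed polytope and linear predictors, assume (1) with $\alpha_0$ fixed and $K_0=m^{O(1)}$. Then cost $\beta^\star+\varepsilon$ is attained with $\exp(\tilde O(A))$ samples in time $\exp(\tilde O(m/A))$. Taking $A$ to be a large power of $\log m$ gives quasi-polynomial sample size and time $\exp(O(m/\log m))$.*

**Remark 1 (leaving $\mathcal H$).** We use a vertex cover reduction in the style of Höffgen, Simon and Van Horn (1995). Take $W=[-1,1]$ and a bounded-degree graph on $m$ vertices. Draw a vertex or an edge uniformly. A vertex $i$ has $(\Phi,c)=(e_i^\top,-1)$, and an edge $ij$ has $(\Phi,c)=((e_i+e_j)^\top/2,\,1)$.

The target loss is an affine function of the number of violated constraints $\theta_i<0$ and $\theta_i+\theta_j>0$. The violations of any $\theta$ yield a cover of at most that size. Conversely, a cover is realized at precision $1/(5\sqrt m)$ by normalizing the vector that equals $2$ on it and $-1$ elsewhere.

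Under randomized Gap-ETH, approximating such covers within a small constant times $m$ needs time $2^{\Omega(m)}$. So no method that returns an element of $\mathcal H$ achieves Theorem 1.

**Remark 2 (dependence on $W$).** Let $W\subset\mathbb R^3$ have vertices $(j/m,j^2/m^2,(-1)^j)$ for $0\le j\le m$. For $s,x\in\{0,1\}^m$, the prediction $(-2s^\top x/m,1,0)$ selects $j=s^\top x$ with gap $m^{-2}$. Take $c=(0,0,-y)$, with $y$ a noisy parity of $x$. A constant $C$ uniform over polytopes would then learn noisy parities in time $\exp(\tilde O(\sqrt m))$.

## 3 Technical approach

The proof has three steps. First, we write the sample as a mixture of pieces on which $\Phi(x)\theta$ is nearly Gaussian. Second, we approximate the decision on each piece by a trigonometric polynomial. Third, we bound the generalization error. The density of a typical piece is at most $\exp(\tilde O(A))$, which controls the sample size. The pieces can be found without knowing $\theta$ in $\exp(\tilde O(m/A))$ trials, which controls the time.

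**Notation.** Let $z=\operatorname{vec}\Phi(x)\in\mathbb R^q$, where $q=rm$. Then $\Phi(x)\theta=Uz$ with $\|U\|\le1$. Let $D$ be the empirical law of $z$, and put

$$\gamma_0=\gamma\sqrt{\varepsilon/r},\quad R=R_0\lceil q/\gamma_0\rceil^{10},\quad \Lambda=\log R,\quad J=R^6,\quad L=q/A\ge A.$$

The integer $R_0$ is so large that $\Lambda$ exceeds every constant below that depends only on $W,\mathcal G,\varepsilon$. From now on, $\tilde O(X)$ means at most $X$ times an absolute power of $\Lambda$.

A real random variable is *$\zeta$-normal* if its standardization is within Kolmogorov distance $\zeta$ of $N(0,1)$.

### 3.1 Decomposing the contexts

For a distribution $Q$ on the sample, define

$$S=\operatorname{Cov}_Q(z)+4R^{-2}I,\qquad \tilde z=S^{-1/2}(z-\mathbb E_Qz),\qquad T(u)=\mathbb E_Q[(u^\top\tilde z)\tilde z\tilde z^\top].$$

Thus $\|\tilde z\|\le R$ on the sample and $\operatorname{Cov}_Q\tilde z\preceq I$. Call $Q$ *stable* if

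$$Q(\|\tilde z\|^2>4q)<R^{-7}\quad\text{and}\quad\|T(u)\|_F^2\le L\|u\|^2\ \text{ for all }u.$$

A *cut* is an event $E$ such that $E$ and $E^c$ both have mass at least $R^{-7}$. Its entropy is that of $1_E$.

We use two random events, built from independent $b,b'\sim N(0,I)$:

- The *tail proposal* is $\{b^\top\tilde z>20\sqrt{q\Lambda}\}$.
- The *spectral proposal* is $\{u^\top\tilde z>t\|u\|\}$, with $t$ uniform on $[-R,R]$ and $u=\widehat T(b)b'$. Here $\widehat T(b)$ is $T(b)$ with all eigenvalues of modulus at most $2\sqrt{2L\Lambda}$ set to zero.

**Algorithm 1 (one probe from $Q_0$).** Let $\tilde z_0$ be $\tilde z$ computed for $Q_0$, and let $\eta=A/(qJ)$. Start with $Q=Q_0$ and a counter at zero. The counter has a budget $B=\tilde O(A)$, fixed in Appendix A.2. Repeat the following until $2J$ noise steps have been made.

1. If the counter is at most $B$ and $Q$ is unstable, take the cut of Lemma 5.
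2. If the counter is at most $B$ and $Q$ is stable, draw a tail proposal with probability $1/J$, a spectral proposal with probability $1/J$, and otherwise nothing. Take the proposal if it is a cut.
3. If a cut was taken, choose a side with its $Q$-probability $p$, condition $Q$ on it, and add $\log(1/p)$ to the counter. Otherwise make a *noise step*: draw $G\sim N(0,I)$, multiply $Q$ by $\exp(\sqrt\eta\,G^\top\tilde z_0-\eta\|\tilde z_0\|^2/2)$, and renormalize.

Each cut adds between $R^{-7}$ and $7\Lambda$ to the counter, so a probe makes at most $R^9$ cuts. Write $\mathbb A$ for the law of the algorithm's transcript.

The algorithm does not know $\theta$. The next lemma gives a different law on transcripts, used only in the analysis, under which a probe makes progress.

**Lemma 2.** *For every $\zeta>0$ there is $\delta_1>0$ with the following property. Let $\|a\|\le1$. Suppose that under $Q_0$, the variable $a^\top z$ has variance at least $\gamma_0^2$ and is not $\zeta$-normal. Let $Z$ be its standardization. Then there is a law $\mathbb G$ on transcripts under which the output $Q'$ satisfies*

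$$\mathbb EQ'=Q_0,\qquad \mathbb E\,\mathrm{KL}(Q'\|Q_0)=\tilde O(A),\qquad \mathrm{KL}(\mathbb G\|\mathbb A)=\tilde O(L),$$

$$\mathbb E(1-\operatorname{Var}_{Q'}Z)_+\ge\delta_1.$$

The proof is in Appendix A.2.

The *sampler* starts at $D$ and runs at most $\lceil\Lambda^2\rceil$ probes, stopping before each with probability $\frac12$. We again write $\mathbb A$ for the law of its transcript $\omega$, and $Q_\omega$ for its output. The density $p_\omega=dQ_\omega/dD$ is the exponential of a quadratic, restricted by at most $R^{10}$ quadratic inequalities. This formula defines $p_\omega$ on all of $\mathbb R^q$.

Call $Q$ *regular* if $u^\top Uz$ is $\zeta$-normal for every unit vector $u$ for which its variance is at least $\gamma_0^2$.

**Proposition 1.** *For every $\|U\|\le1$ there is a law $\mathbb G$ such that*

$$\mathbb E_{\mathbb G}Q_\omega=D,\qquad\mathbb E_{\mathbb G}\mathrm{KL}(Q_\omega\|D)=\tilde O(A),\qquad\mathrm{KL}(\mathbb G\|\mathbb A)=\tilde O(L),$$

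*and $Q_\omega$ is regular with $\mathbb G$-probability at least $1-\varepsilon$.*

*Proof.* Stop as soon as $Q$ is regular. Otherwise apply Lemma 2 with $a=U^\top u$ for a violating $u$. The divergences add by the chain rule, and each stopping decision costs $\log2$.

Let $H=\operatorname{Cov}_Q(Uz)+\gamma_0^2I$, let $H'$ be its value after a probe, and put $X=H^{-1/2}H'H^{-1/2}$. Then $\mathbb EX\preceq I$. The function $\chi(y)=y-1-\log y$ is convex and at least $(1-y)_+^2/2$. For every unit vector $e$,

$$\log\det X=\operatorname{tr}(X-I)-\operatorname{tr}\chi(X)\le\operatorname{tr}(X-I)-\chi(e^\top Xe).$$

For $e$ proportional to $H^{1/2}u$, we have $(1-e^\top Xe)_+\ge\frac12(1-\operatorname{Var}_{Q'}Z)_+$. Each probe therefore lowers $\log\det H$ by at least $\delta_1^2/8$ in expectation.

This potential ranges over an interval of length at most $r\Lambda$. So the probability that all $\lceil\Lambda^2\rceil$ probes are used is at most $8r/(\delta_1^2\Lambda)\le\varepsilon$. □

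### 3.2 Approximating the best policy

Let $w_g(y)$ be the point of minimum norm in $W^\star(g(y))$.

**Lemma 3.** *There are $\zeta>0$ and $K$, depending only on $W,\mathcal G,\varepsilon$, with the following property. Let $s\le r$, and let $\Xi\in\mathbb R^s$ be centered with identity covariance and $\zeta$-normal one-dimensional projections. For every $g\in\mathcal G$ and affine map $h:\mathbb R^s\to\mathbb R^r$, there is a trigonometric polynomial $\hat f:\mathbb R^s\to W$ such that*

$$\Pr\big(\|\hat f(\Xi)-w_g(h(\Xi))\|>\varepsilon\big)\le\varepsilon.$$

*Its number of terms, and the norms of its coefficients and frequencies, are at most $K$.*

The proof is in Appendix A.3. We use this $\zeta$ in Proposition 1.

A likelihood ratio with divergence at most $k$ has logarithm above $(k+1)/\varepsilon$ with probability at most $\varepsilon$. This is Markov's inequality, since the negative part of the logarithm has mean at most 1. Hence there are $B_1=\tilde O(A)$ and $B_2=\tilde O(L)$, independent of $U$, such that for $\omega\sim\mathbb G$ and $z\sim Q_\omega$,

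$$\Pr(p_\omega(z)>e^{B_1})\le\varepsilon,\qquad\Pr(d\mathbb G/d\mathbb A>e^{B_2})\le\varepsilon.\tag{2}$$

**The features.** Draw $\omega\sim\mathbb A$ and $\xi\sim N(0,I/L)$. With $\tilde z$ computed for $Q_\omega$, define

$$\psi^{\cos}(z)=\min\{1,e^{-B_1}p_\omega(z)\}\cdot1_{\{\|\tilde z\|^2\le q/\varepsilon\}}\,e^{\|\tilde z\|^2/(2L)-A/(2\varepsilon)}\cdot\frac{\cos(\xi^\top\tilde z)}{1+2\|\xi\|\sqrt{q/\varepsilon}}.$$

Define $\psi^{\sin}$ in the same way. The surrogate uses the features from $M$ independent draws.

**Proposition 2.** *There are $\Gamma=\exp(\tilde O(A))$ and $M=\exp(\tilde O(L))$ with the following property. For every sample and every $(\theta,g)$, with probability at least $0.98$ over the features,*

$$\min\mathcal L_{P_n}\le\mathbb E_{P_n}\max\{c^\top w:w\in W^\star(g(Uz+e)),\ \|e\|\le\gamma\}+O(\varepsilon).$$

*Proof.* **Step 1: one piece.** Let $Q_\omega$ be regular. Take the eigenvectors of $\operatorname{Cov}_{Q_\omega}(Uz)$ with eigenvalue at least $\gamma_0^2$, and let $\Xi$ be the standardized coordinates of $Uz$ along them. Then $Uz=h(\Xi)+e$, where $h$ is affine and $\mathbb E\|e\|^2\le r\gamma_0^2=\varepsilon\gamma^2$.

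Let $\hat f_\omega$ be given by Lemma 3. With $Q_\omega$-probability at least $1-2\varepsilon$, the point $\hat f_\omega(\Xi)$ is within $\varepsilon$ of a decision allowed in the maximum.

Each coordinate of $\Xi$ is a linear form in $\tilde z$ of squared norm at most $1+4/(R\gamma_0)^2\le2$. So $\hat f_\omega(\Xi)$ is a combination of boundedly many functions $\cos(\phi^\top\tilde z)$ and $\sin(\phi^\top\tilde z)$. The coefficients and the vectors $\phi$ are bounded by constants.

**Step 2: the mixture.** Call $\omega$ *good* if $Q_\omega$ is regular and $d\mathbb G/d\mathbb A\le e^{B_2}$. Set

$$F(z)=\mathbb E_{\mathbb G}\Big[1_{\{\omega\text{ good}\}}\min\{p_\omega(z),e^{B_1}\}\,1_{\{\|\tilde z\|^2\le q/\varepsilon\}}\,\hat f_\omega(\Xi)\Big].$$

At each sample point $\mathbb E_{\mathbb G}\,p_\omega(z)=1$. Since $0\in W$, this gives $F(z)\in W$. By Proposition 1, (2) and Markov's inequality, the restrictions remove total mass at most $4\varepsilon$. So $\mathbb E_{P_n}c^\top F$ is at most the asserted bound.

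**Step 3: sampling.** Let $\varrho_\phi$ be the density of $N(\phi,I/L)$ with respect to $N(0,I/L)$. Then

$$e^{i\phi^\top\tilde z}=e^{\|\tilde z\|^2/(2L)}\,\mathbb E_\xi\big[\varrho_\phi(\xi)e^{i\xi^\top\tilde z}\big].$$

Hence $F=\mathbb E_{\mathbb A,\xi}[y\,\psi^{\cos}+y'\psi^{\sin}]$ for vectors $y,y'$ depending on $(\omega,\xi)$. Their norms are at most a constant times

$$1_{\{\omega\text{ good}\}}\frac{d\mathbb G}{d\mathbb A}\;e^{B_1+A/(2\varepsilon)}\big(1+2\|\xi\|\sqrt{q/\varepsilon}\big)\sum_\phi\varrho_\phi(\xi).$$

The mean of this quantity is $\exp(\tilde O(A))$, because both likelihood ratios integrate to one and $\mathbb E[\varrho_\phi\|\xi\|]\le\|\phi\|+\sqrt A$. Its second moment is $\exp(\tilde O(L))$, because $\mathbb E\varrho_\phi^4=e^{6L\|\phi\|^2}$.

Give the features of each draw the coefficients $y/M$ and $y'/M$. For suitable $\Gamma$ and $M$ of the stated sizes,

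$$\mathbb E\sum_j\|\alpha_j\|\le\Gamma/100,\qquad\mathbb E\,\mathbb E_D\|f_\alpha-F\|\le\varepsilon/100.$$

The surrogate's integrand is 2-Lipschitz in $f_\alpha(x)$, so Markov's inequality finishes the proof. □

### 3.3 Generalization and optimization

*Proof of Theorem 1.* Let $\mathcal K$ be the class of indicators of intersections of at most $R^{10}+4$ quadratic inequalities. Its VC dimension is at most $R^{11}$.

The first two factors of a feature take values in $[0,1]$, so each is an average of indicators of its superlevel sets. On the ellipsoid $\|\tilde z\|^2\le q/\varepsilon$, the last factor is a function of $\xi^\top\tilde z$ whose supremum plus total variation is at most 1. Every possible feature is therefore a signed mixture of members of $\mathcal K$ with total mass at most 1. This class does not depend on the sample.

The Rademacher complexity of $\mathcal K$ is $O(\sqrt{R^{11}/n})$. The vector contraction inequality (Maurer, 2016) bounds the Rademacher complexity of a 2-Lipschitz loss by $2\sqrt2$ times the sum of those of the coordinate classes. Symmetrization gives

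$$\mathbb E\sup_\alpha\big(\mathcal L_P(\alpha)-\mathcal L_{P_n}(\alpha)\big)=O\big(d\,\Gamma\sqrt{R^{11}/n}\big).$$

Take $n=\lceil\Gamma^2R^{12}\rceil=\exp(\tilde O(A))$. The supremum is nonnegative, as $\alpha=0$ shows, so it is at most $\varepsilon$ with probability $0.99$.

Fix $(\theta,g)$ within $\varepsilon$ of the infimum in Definition 1. By Hoeffding's inequality and Proposition 2, $\min\mathcal L_{P_n}\le\beta^\star_\gamma+O(\varepsilon)$ with probability $0.97$. On both events, every feasible $\alpha$ satisfies

$$\mathbb E_Pc^\top\pi_\alpha\le\mathcal L_P(\alpha)\le\beta^\star_\gamma+O(\varepsilon)+\big(\mathcal L_{P_n}(\alpha)-\min\mathcal L_{P_n}\big).$$

Each run of the sampler takes time polynomial in $n$ and $R$. The objective is $O(\sqrt M)$-Lipschitz on a convex set of radius $\Gamma$, so projected subgradient descent needs $O(M\Gamma^2/\varepsilon^2)$ iterations. Since $A\le L$, the total time is $\exp(\tilde O(L))$. Rescaling $\varepsilon$ completes the proof. □

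## 4 Conclusion

For a fixed semialgebraic decision problem, a convex surrogate attains best-in-class cost under arbitrary misspecification, in subexponential time and with as few as quasi-polynomially many samples. The result is asymptotic in $m$, and we make no claim about practical speed. We do not know whether the tradeoff is optimal, or whether polynomially many samples suffice for time $2^{o(m)}$.

## Appendix

### A.1 Finding useful cuts

In this subsection, expectations are under $Q$ unless stated otherwise.

**Lemma 4.** *Let $Y$ be centered, with $\mathbb EY^2\le1$ and $|Y|\le R$. Let $X$ be a centered random vector with $s=\|\mathbb E[YX]\|>0$. Let $E_t$ be the less likely of $\{Y>t\}$ and its complement, and let $p_t$ be its mass. Then*

$$\|\mathbb E[1_{E_t}X]\|>\frac{s\sqrt{p_t}}{8\Lambda}$$

*on a set of $t\in[-R,R]$ of length at least $s/(2\mathbb E\|X\|)$.*

*Proof.* We have $\mathbb E[YX]=\int_{-R}^R\mathbb E[1_{\{Y>t\}}X]\,dt$. Since $p_t\le\min(1,t^{-2})$, also $\int_{-R}^R\sqrt{p_t}\,dt\le4\Lambda$. The values of $t$ that violate the inequality thus contribute at most $s/2$ to the norm of the first integral. Its integrand has norm at most $\mathbb E\|X\|$. □

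**Lemma 5.** *If $Q$ is unstable, one can find in polynomial time a cut, defined by one quadratic inequality, whose entropy is at most $\tilde O(1/L)$ times the expected decrease it causes in $\log\det S$.*

*Proof.* Let $X=\tilde z\tilde z^\top-\operatorname{Cov}\tilde z$. For an event $E$ of mass $p\le\frac12$, put $H=\mathbb E[1_EX]$. A covariance is at most the corresponding second moment, and $\operatorname{Cov}\tilde z+4R^{-2}S^{-1}=I$. So, after conjugation by $S^{-1/2}$, the new matrices $S$ on the two sides are at most $I+H/p$ and $I-H/(1-p)$. With $\chi(y)=y-1-\log y$, the expected decrease is at least

$$p\operatorname{tr}\chi(I+H/p)+(1-p)\operatorname{tr}\chi\big(I-H/(1-p)\big).\tag{3}$$

Suppose $E=\{\|\tilde z\|^2>4q\}$ has mass $p\ge R^{-7}$. Then $p\le\frac14$ and $\operatorname{tr}H\ge3qp$. By convexity, the first term of (3) is at least $pq\chi(4)\ge pL$.

Otherwise, a singular value decomposition gives a unit $u$ with $\|T(u)\|_F^2>L$. Apply Lemma 4 to $Y=u^\top\tilde z$ and scan the thresholds. This gives a halfspace with $\|H\|_F>\sqrt{pL}/(8\Lambda)$. Since $\|H\|_F\le2R^2p$, we have $p\ge R^{-7}$.

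As $H\succ-pI$, the eigenvalues of $I-H/(1-p)$ lie in $(0,2]$, where $\chi(y)\ge(y-1)^2/4$. So (3) is at least $\|H\|_F^2/4\ge pL/(256\Lambda^2)$.

In both cases the entropy is at most $p\log(e/p)\le8\Lambda p$. □

**Lemma 6.** *Let $Q$ be stable. Let $\|\phi\|\le1$, with $\|\operatorname{Cov}(\tilde z)\phi-\phi\|\le R^{-1/2}$. Suppose that $Y=\phi^\top\tilde z$ has $|\mathbb EY^3|\ge1/\Lambda$. Then there is $\kappa\in(0,1]$ such that, with probability at least $\exp(-\tilde O(L\kappa))$, step 2 of Algorithm 1 takes a cut $E$ with*

$$\operatorname{Var}(\mathbb E[Y\mid1_E])\ge\kappa\quad\text{and}\quad\text{entropy }\tilde O(A\kappa).$$

*Proof.* We use the following consequence of the Cauchy–Schwarz inequality:

$$\text{an event of probability }\ge\tfrac12\text{ under }N(y,I)\text{ has probability }\ge\tfrac14e^{-\|y\|^2}\text{ under }N(0,I).\tag{4}$$

**Case 1: $\mathbb EY^4>A\Lambda^2$.** Let $t$ maximize $t^4Q(|Y|\ge t)$, and put $p=Q(|Y|\ge t)$. Integrating the tail gives $\mathbb EY^4\le1+4\Lambda t^4p$, so $t^4p\ge A\Lambda/5$. We record four consequences:

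- $t^2\ge A\Lambda/5$, because $t^2p\le1$.
- $p\ge R^{-4}$, because $t\le R$.
- $t\le2\sqrt q$, by stability and the previous bound.
- $Q(|Y|\ge t/4)\le256p$, by maximality.

Changing the sign of $\phi$ if necessary, assume $Q(Y\ge t)\ge p/2$.

Consider the tail proposal $E$ with $b=\sigma\phi+G$, where $\sigma=40\sqrt{q\Lambda}/t$ and $G\sim N(0,I)$. At a point with $\|\tilde z\|^2\le4q$, the bound $|G^\top\tilde z|\le10\sqrt{q\Lambda}$ fails with probability at most $R^{-12}$. So with probability at least $\frac12$,

$$\{Y\ge t\}\subseteq E\subseteq\{Y>t/4\}$$

outside a set of $Q$-mass $2R^{-7}$. Then $p/4\le Q(E)\le257p\le\frac12$ and $\mathbb E[Y1_E]\ge tp/4$.

Thus $E$ is a cut, and it explains variance at least $\kappa=t^2p/4112$. Its entropy is $O(\Lambda p)=O(\Lambda\kappa)$. By (4), step 2 takes such a cut with probability at least $e^{-\sigma^2}/(4J)$. Finally,

$$400\Lambda\le\sigma^2=\frac{1600\,q\Lambda\,t^2p}{t^4p}=O(L\kappa).$$

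**Case 2: $\mathbb EY^4\le A\Lambda^2$.** Put $H=T(\phi)$. Then $\|H\|_F^2\le L$, and $\|H\phi\|^2=\|\mathbb E[Y^2\tilde z]\|^2\le A\Lambda^2$. Let $\Pi_t$ project onto the eigenvectors of $H$ with eigenvalue of modulus at least $t$. We have

$$\frac1\Lambda\le|\phi^\top H\phi|\le\int_0^\infty\|\Pi_t\phi\|^2dt,\qquad\|\Pi_t\phi\|^2\le\min\{1,A\Lambda^2/t^2\}.$$

The range $[1/(4\Lambda),4A\Lambda^3]$ contributes at least $1/(2\Lambda)$ to the integral. So for some $t$ in this range, $h=\|\Pi_t\phi\|^2$ satisfies

$$th\ge\frac1{2\Lambda^2},\qquad h\ge\frac1{8A\Lambda^5}.\tag{5}$$

Put $v=\Pi_t\phi/\sqrt h$. Then $\phi^\top v=\sqrt h$, and $v=Hy$ for some $\|y\|\le1/t$.

For symmetric $q\times q$ matrices $H_i$ and standard Gaussians $G_i$, Tropp (2012) gives

$$\Pr\Big(\Big\|\sum G_iH_i\Big\|\ge\tau\Big)\le2q\exp\Big(-\frac{\tau^2}{2\|\sum H_i^2\|}\Big).$$

The third-moment tensor is symmetric, so $u^\top\sum_iT(e_i)^2u=\|T(u)\|_F^2\le L$ for unit $u$. Hence $\|T(G)\|\le\tau:=\sqrt{2L\Lambda}$ with probability at least $\frac34$.

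Consider the spectral proposal with

$$b=\sigma\phi+G,\quad b'=\sigma'y+G',\qquad\sigma=\frac{12\tau}{t\sqrt h},\quad\sigma'=16\sqrt{L/h}.$$

On the event above, $\|\widehat T(b)-\sigma H\|\le3\tau$. By Weyl's inequality, each retained eigenvalue is at most twice the corresponding eigenvalue of $\sigma H$ in modulus. So $\|\widehat T(b)\|_F\le2\sigma\sqrt L$, and $\|\widehat T(b)G'\|\le4\sigma\sqrt L$ with conditional probability at least $\frac34$.

With probability at least $\frac12$, the vector $u=\widehat T(b)b'$ therefore satisfies

$$\Big\|\frac u{\sigma\sigma'}-v\Big\|\le\frac{3\tau}{\sigma t}+\frac{4\sqrt L}{\sigma'}=\frac{\sqrt h}2.$$

Then $\phi^\top u/\|u\|\ge\sqrt h/3$. The variable $Y'=u^\top\tilde z/\|u\|$ has $\mathbb E[Y'Y]\ge\sqrt h/3-R^{-1/2}\ge\sqrt h/4$.

Apply Lemma 4 to $Y'$, with $X=Y$. With probability at least $R^{-2}$, the random threshold gives an event that explains variance at least $\kappa=h/(32\Lambda)^2$. Since $|Y|\le R$, both of its sides have mass at least $\kappa/R^2\ge R^{-7}$. Its entropy is at most 1, which is $\tilde O(A\kappa)$ by (5).

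The squared norm of the shift of $(b,b')$ is $O(L\Lambda/(t^2h))=O(L\Lambda^5h)$. So by (4), the success probability is at least $\exp(-O(L\Lambda^5h))/(4JR^2)$. By (5) and $L\ge A$, this is $\exp(-\tilde O(L\kappa))$. □

### A.2 Proof of Lemma 2

Fix a small $\delta>0$ and a number $\lambda\in[-1,1]$, both chosen in Step 5. Let $\sigma_0^2=\operatorname{Var}_{Q_0}(a^\top z)$, and let $S_0$ be $S$ computed for $Q_0$. Then

$$Z=\phi_0^\top\tilde z_0,\qquad\phi_0=S_0^{1/2}a/\sigma_0,\qquad\|\phi_0\|^2\le2,\qquad|Z|\le R.$$

Write $Q_j$ for the state after $j$ steps, and $\mu_j,v_j$ for the mean and variance of $Z$ under it.

**Step 1: the law $\mathbb G$.** Draw $z\sim Q_0$ once, and run the probe with three changes.

*Cuts.* Always choose the side containing $z$.

*Noise steps.* Put $s=\lambda/J$ for the first $J$ noise steps and $s=-\lambda/J$ for the others. Draw

$$G\sim N\big(\sqrt\eta\,\tilde z_0+s\phi_0/\sqrt\eta,\ I\big).\tag{6}$$

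Let $\lambda_j$ be the sum of the values of $s$ used so far.

*Proposals.* Say that the run has *failed* once the counter exceeds $B$, or $v_j>1/\delta$, or the values $\kappa$ used below sum to more than $1/\delta$.

Suppose that step 2 is reached before failure, and the third central moment of $Z$ exceeds $\delta$ in modulus. Put $V=\sqrt{2/\delta}$ and $\phi=S^{1/2}a/(\sigma_0V)$, so that $Z-\mu_j=V\phi^\top\tilde z$. Then $\|\phi\|\le1$ and $\delta/V^3\ge1/\Lambda$. Also

$$\|\operatorname{Cov}(\tilde z)\phi-\phi\|=4R^{-2}\|S^{-1}\phi\|\le\frac2{R\gamma_0}\le R^{-1/2}.$$

So Lemma 6 applies, and we condition step 2 on its success event. In all other cases we make no proposal.

**Step 2: an auxiliary law.** Let $Q^s$ be the distribution proportional to $e^{sZ}Q$. Define a law $\mathbb T$ on transcripts as follows. Proposals are made as under $\mathbb G$. Sides of cuts are drawn from the current state. At a noise step, a fresh point is drawn from $Q_j^s$, and then $G$ is drawn from (6).

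As a function of $z$, the density in (6) is proportional to

$$\exp(\sqrt\eta\,G^\top\tilde z_0-\eta\|\tilde z_0\|^2/2)\,e^{-sZ}.$$

By Bayes' rule, under $\mathbb T$ the conditional mean of $Q_{j+1}$ is $Q_j^s$ at a noise step. At a cut it is $Q_j$.

Let $N_j$ be the product of the normalizers $\mathbb E_{Q_i}e^{sZ}$ over the noise steps so far. Induction on $j$ gives the following identity for the partial transcript $\omega_j$:

$$\mathbb G(z,d\omega_j)=N_j\,e^{-\lambda_jZ(z)}\,Q_j(z)\,\mathbb T(d\omega_j).\tag{7}$$

At the end of the probe, $\lambda_j=0$. So $Q'$ is the posterior law of $z$ under $\mathbb G$. It follows that $\mathbb E_{\mathbb G}Q'=Q_0$, and that $d\mathbb G/d\mathbb T=N_{\rm end}$ on complete transcripts.

**Step 3: the divergences.** By Step 2, $\mathbb E_{\mathbb G}\mathrm{KL}(Q'\|Q_0)$ is the mutual information between $z$ and the transcript. This is at most the expected divergence of $\mathbb G(\cdot\mid z)$ from any law that does not depend on $z$.

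Use the law that makes proposals as $\mathbb G$ does, draws sides from $Q_j$, and draws $G\sim N(s\phi_0/\sqrt\eta,I)$. Cuts contribute the final counter, which is at most $B+7\Lambda$. Noise steps contribute $J\eta\,\mathbb E\|\tilde z_0\|^2\le A$. The total is $\tilde O(A)$.

Similarly, $\mathrm{KL}(\mathbb G\|\mathbb A)\le\mathbb E_z\mathrm{KL}(\mathbb G(\cdot\mid z)\|\mathbb A)$. The contributions are:

- at most $B+7\Lambda$ from cuts;
- at most $2A+4L$ from noise steps;
- $O(1)$ from declining to propose;
- $\tilde O(L)\sum\kappa\le\tilde O(L)(1+1/\delta)$ from conditioning the proposals.

The total is $\tilde O(L)$.

**Step 4: the dynamics under $\mathbb T$.** Let $\tau$ be the time of failure or of the end, whichever comes first. Before $\tau$, noise steps start only from stable states where $Z$ has third central moment at most $\delta$ in modulus.

By Taylor's theorem, with errors $O(s^2R^4)$, passing from $Q_j$ to $Q_j^s$ has these effects:

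- The mean of $Z$ changes by $sv_j$.
- Its variance changes by at most $\delta|s|$.
- The potential $\log\det S$ increases by at most $|s\operatorname{Cov}(\|\tilde z\|^2,Z)|=|s|V|\operatorname{tr}T(\phi)|\le|s|Vq$.
- The logarithm of the normalizer is $s\mu_j$.

The third item uses $\log\det(I+X)\le\operatorname{tr}X$. The errors sum to $O(R^{-2})$ over the probe.

Let $M_j$ be the martingale part of $\mu_j$. Let $\bar v_j$ be $v_j$ plus $3\delta/(2J)$ times the number of remaining noise steps. The law of total variance gives, for $j<\tau$,

$$\mathbb E_j\bar v_{j+1}\le\bar v_j-\mathbb E_j(M_{j+1}-M_j)^2,\qquad\bar v_0=1+3\delta.\tag{8}$$

A cut from Lemma 6 has $\mathbb E_j(M_{j+1}-M_j)^2\ge\kappa$. Hence $\mathbb E\sum\kappa\le2$. By the maximal inequality, $v_j$ exceeds $1/\delta$ by time $\tau$ with probability at most $2\delta$.

The function $Q\mapsto\log\det S$ is concave, and its range has length $O(q\Lambda)$. By the third item above, the cuts of Lemma 5 made before $\tau$ cause a total expected decrease of $\tilde O(q)$.

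The expected increment of the counter at a cut is the cut's entropy. So Lemmas 5 and 6 bound the expected counter at time $\tau$ by $\tilde O(q/L)+\tilde O(A)=\tilde O(A)$. This bound does not depend on $B$, and we choose $B$ to be $1/\delta$ times it. Markov's inequality now gives

$$\mathbb T(\text{failure})\le5\delta.\tag{9}$$

Put $\rho=\mathbb E_{\mathbb T}(1-v_\tau)_+$. By (8), $\mathbb EM_\tau^2\le\rho+3\delta$. The process $(1-\bar v_j)_+$, stopped at $\tau$, is a submartingale. So every stopping time $\tau'\le\tau$ satisfies

$$\mathbb E|v_{\tau'}-1|\le2\rho+6\delta.$$

The difference $\mu_j-\lambda_j$ equals $M_j+\sum s(v_i-1)+O(R^{-2})$, where the sum is over the noise steps so far. Put $\Delta=\max_{j\le\tau}|\mu_j-\lambda_j|$. The Kolmogorov and Markov inequalities give, for $t\ge\delta$,

$$\mathbb T(\Delta>t)\le C_1(\rho+\delta)(t^{-1}+t^{-2}),\tag{10}$$

with $C_1$ absolute. Summing the logarithms of the normalizers gives

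$$|\log N_j-\lambda_j^2/2|\le2\Delta+\delta\qquad(j\le\tau).\tag{11}$$

**Step 5: progress or normality.** Suppose first that $\rho\ge20\delta$. By (10), there is an absolute constant $t_0$ with $\mathbb T(\Delta>t_0)\le\rho/4$. By (9), failure also has probability at most $\rho/4$. Outside these two events, (11) gives $N_{\rm end}\ge e^{-2t_0-1}$. Therefore

$$\mathbb E_{\mathbb G}(1-\operatorname{Var}_{Q'}Z)_+\ge e^{-2t_0-1}\rho/2\ge\delta_1,\qquad\delta_1:=10e^{-2t_0-1}\delta.$$

This is the required conclusion.

Now suppose that $\rho<20\delta$. Let $k$ be the time just after the $J$-th noise step. Let $E$ be the event that there is no failure by time $k$, that $v_k\le2$, and that $|\mu_j-\lambda_j|\le\delta^{1/4}$ for all $j\le k$.

By (9), (10) and the bound on $\mathbb E|v_{\tau'}-1|$, we have $\mathbb T(E)\ge1-O(\delta^{1/4})$. By (9)–(11), $N_{\rm end}=1+O(\delta^{1/4})$ with $\mathbb T$-probability $1-O(\delta^{1/4})$. So $\mathbb G(E)\ge1-O(\delta^{1/4})$ as well.

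Let $\nu$ be the law of $Z$ under $Q_0$, and put $\nu'=\mathbb G(Z\in\cdot\,,E)$. Then $\nu'\le\nu$, and $\nu'$ has mass $1-O(\delta^{1/4})$. Applying (7) and (11) at time $k$ gives

$$\int e^{\lambda y}\,d\nu'=e^{\lambda^2/2}+O(\delta^{1/4}),\qquad\int y^2e^{\lambda y}\,d\nu'=O(1),\tag{12}$$

with absolute constants.

We claim that, for $\delta$ small in terms of $\zeta$, such measures $\nu'$ cannot exist for every $\lambda\in[-1,1]$ unless $\nu$ is $\zeta$-normal.

Otherwise, take counterexamples with $\delta\to0$. They have mean zero and variance one, so a subsequence converges weakly to some $\nu_\infty$. For each $\lambda$, the measures $\nu'$ have the same limit. The second bound in (12) makes the measures $e^{\lambda y}\nu'$ tight. Hence

$$\int e^{\lambda y}d\nu_\infty=e^{\lambda^2/2}\quad\text{for all }\lambda\in[-1,1].$$

Thus $\nu_\infty=N(0,1)$. Weak convergence to a continuous law implies convergence in Kolmogorov distance, which is a contradiction.

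Fix such a $\delta$. Since $Z$ is not $\zeta$-normal, some $\lambda$ has $\rho\ge20\delta$, and we use that $\lambda$. □

### A.3 Proof of Lemma 3

The case $s=0$ is trivial. Otherwise put $f=w_g\circ h$.

By the Tarski–Seidenberg theorem, the condition $f_i(y)>t$ is semialgebraic jointly in $y$, $t$, $h$ and the parameter of $g$. For fixed $t,h,g$, it is therefore determined by the signs of boundedly many polynomials in $y$ of bounded degree.

Let $i$ range over the coordinates, and let $t$ range over a grid of $[-1,1]$ with spacing $\varepsilon/(4\sqrt d)$. Let $p$ be the product of the resulting polynomials that are not identically zero, scaled to have coefficient norm one. Its degree is bounded in terms of $W,\mathcal G,\varepsilon$. On any ball where $p$ has no zero, $f$ varies by at most $\varepsilon/4$.

We claim that $\Pr(|p(\Xi)|\le\zeta)\le\varepsilon/2$ when $\zeta$ is small enough, uniformly in $p$ and $\Xi$. Otherwise take counterexamples with $\zeta\to0$. Along a subsequence, $s$ is constant and $p$ converges to a nonzero polynomial $p_\infty$. By the Cramér–Wold theorem, $\Xi$ converges in law to $G\sim N(0,I)$. Then $p(\Xi)$ converges in law to $p_\infty(G)$, which has no atom at zero. This is a contradiction.

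Put $b=\sqrt{2r/\varepsilon}$, so that $\Pr(\|\Xi\|>b)\le\varepsilon/2$. The polynomials $p$ are uniformly Lipschitz on the ball of radius $b+1$. So there is a constant $t_1\in(0,1)$ such that, with probability at least $1-\varepsilon$, we have $\|\Xi\|\le b$ and $p$ has no zero within distance $t_1$ of $\Xi$.

Extend $f$ periodically from $[-b-1,b+1)^s$. Let $\hat f$ be its convolution with a product Fejér kernel that has mass at most $\varepsilon/4$ outside the ball of radius $t_1$. The order of this kernel can be chosen to depend only on $W,\mathcal G,\varepsilon$.

The kernel is a probability density and $W$ is closed and convex, so $\hat f$ takes values in $W$. Its number of terms, coefficients and frequencies are bounded by constants. On the event above,

$$\|\hat f(\Xi)-f(\Xi)\|\le\varepsilon/4+2\cdot\varepsilon/4\le\varepsilon.\qquad\square$$
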